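# Sample Size Asymptotics of the Angle between Canonical and Principal Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lee's spiked model for canonical correlation analysis, each covariance matrix has one eigenvalue of order $d^\alpha$, and the canonical weight vector makes an angle $\theta$ with the leading eigenvector. We determine how many observations are needed to learn $\theta$. For $\alpha\ge 1/6$, consistent estimation is possible if and only if $n/d^{\alpha+1/2}\to\infty$. For $\alpha<1/6$, there is an all-or-nothing transition at an explicit multiple of $d^{1-2\alpha}$. The problem is therefore easiest at $\alpha=1/6$, where the threshold is $d^{2/3}$. For $\alpha<1/4$, the angle can be estimated at sample sizes where neither direction can. We also give an asymptotically efficient estimator and the exact power envelope for testing $\theta=0$.

## 1 Introduction

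Given random vectors $X,Y\in\mathbb R^d$, canonical correlation analysis (CCA) [7] looks for unit vectors $\psi_X,\psi_Y$ that maximize the correlation between $\psi_X^TX$ and $\psi_Y^TY$. Principal component analysis looks for the unit vector $u_X$ that maximizes the variance of $u_X^TX$. The angle $\theta_X$ between $\psi_X$ and $u_X$ measures how different the two answers are.

Lee [12] introduced a model in which this angle is a free parameter and the leading eigenvalues grow like $d^\alpha$. For fixed $n$ and $\alpha>1$, that paper states that the angle between $\psi_X$ and the first sample canonical weight vector tends to $\theta_X$. The statement needs care: for $d\ge n$, all nonzero pseudoinverse sample canonical correlations equal one, so the first pair is not determined. The limit does hold for the first sample principal direction [9]. Thus $\theta_X$ is the error left by a principal component approximation to CCA.

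We take only the model from [12], and ask: *how many observations are needed to measure this error from the data?* The answer is
$$d^{\,\max(1-2\alpha,\ \alpha+1/2)},$$
in the sense of Theorem 1. In particular, a stronger spike helps only up to $\alpha=1/6$.

Work on sample canonical correlations and directions [2, 3, 14] treats $n$ larger than the dimension. The angles studied there lie between a sample quantity and its population counterpart, whereas $\theta_X$ lies between two population directions.

The closest question is the adequacy of factor regression [6, 15]. For dense alternatives, Shi, Cai, Guo and Zheng [15] give a null distribution and a sufficient condition for consistency. They allow more general noise than we do, but assume an observed scalar response, pervasive factors ($\alpha=1$), and $d\asymp n^a$ with $2/3<a<2$. Here the response is latent, every $\alpha>0$ is allowed, and the upper and lower bounds match.

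Two further lines of work supply ingredients. The rate $\sqrt d/n$ for the squared length of a regression vector is known [8, 10], including the fact that it permits estimation with $n\ll d$. The threshold for detecting correlated spikes and weakly recovering them is also known; see [5, 16] and the references there. In those spiked models the dependence between the views is carried entirely by the spikes, which corresponds to $\theta_X=\theta_Y=0$. We use the spectral method of [16] as a preliminary step. What is new at that threshold is that the angle, an effect of vanishing relative size, passes directly from undetectable to consistently estimable.

## 2 Assumptions and Definitions

We observe $n$ independent copies of a centered Gaussian vector $(X,Y)$, where $n=n(d)\to\infty$ as $d\to\infty$. Fix $\alpha>0$ and let
$$\Sigma_X=\tau_X^2\{I+(\lambda_X-1)u_Xu_X^T\},\qquad \lambda_X=s_Xd^\alpha,\qquad \psi_X=\cos\theta_X\,u_X+\sin\theta_X\,v_X .$$
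The orthonormal pair $(u_X,v_X)$ is called the *frame* of $X$. In the notation of [12], $s_X=\sigma_X^2/\tau_X^2$. The same definitions apply to $Y$, and
$$\Sigma_{XY}=\rho\,\frac{\Sigma_X\psi_X\psi_Y^T\Sigma_Y}{(\psi_X^T\Sigma_X\psi_X)^{1/2}(\psi_Y^T\Sigma_Y\psi_Y)^{1/2}} .$$
The frames are unknown, and so is
$$\omega=(s_X,s_Y,\tau_X,\tau_Y,\rho,\theta_X,\theta_Y)\in\Omega=(0,\infty)^4\times(0,1)\times[0,\pi/2)^2 .$$

We call $\theta_X$ *estimable at $\omega$* if some estimator is consistent uniformly over a neighborhood of $\omega$ and over all frames. Let $\bar P_\omega$ be the law of the sample when the two frames are independent and uniformly distributed. Define
$$\Lambda=\lambda_{\max}\begin{pmatrix}s_X^2&\rho^2s_Xs_Y\\ \rho^2s_Xs_Y&s_Y^2\end{pmatrix},\qquad \nu=\frac{(1-\rho^2)\lambda_X}{\rho^2n},\qquad V=2d\nu^2+4\nu\tan^2\theta_X .$$

**The estimator.** For any vectors $a$ and $b$,
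$$(\Sigma_X-\tau_X^2I)a\ \parallel\ u_X,\qquad \Sigma_{XY}b\ \parallel\ u_X+\frac{\tan\theta_X}{\lambda_X}v_X . \tag{1}$$
So $\theta_X$ is determined by $\lambda_X$ and the Gram matrix of these two vectors, provided they are nonzero. The vectors $a$ and $b$ need not be close to any population direction.

Let $\mathbf X,\mathbf Y$ be the $d\times m$ matrices of a *main batch* of observations. Let $a,b$ be unit *pilot vectors* computed from the other observations. With $\|\cdot\|$ the operator norm and $|\cdot|$ the Euclidean norm, put
$$\hat\tau^2=\frac{\|\mathbf X\|_F^2-\|\mathbf X\|^2}{m(d-1)}, \tag{2}$$
$$F=\mathbf X^Ta,\quad G=\mathbf Y^Tb,\quad t=\frac{\langle F,G\rangle}{|F||G|},\quad p_1=\frac{\mathbf XF-m\hat\tau^2a}{|F|},\quad p_2=\frac{\mathbf XG}{|G|}.$$
Write $C_t=\begin{pmatrix}1&t\\t&1\end{pmatrix}$, and define
$$\Gamma=\big(\langle p_i,p_j\rangle\big)_{i,j\le 2}-d\hat\tau^2C_t,\qquad \hat\lambda=1+\frac{\Gamma_{11}}{m\hat\tau^2(1-m\hat\tau^2/|F|^2)},\qquad \hat T=\hat\lambda^2\,\frac{\det\Gamma}{\Gamma_{12}^2}.$$
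The estimator is $\hat\theta_X=\arctan\sqrt{\max(\hat T,0)}$.

**The pilot vectors.** We use two schemes. The exponent $\alpha$ enters only through the choice of scheme and the batch sizes.

*Scheme A* applies when $n/d^{1-2\alpha}\to\infty$. Set aside $n_0=\lceil\max(\sqrt n,\sqrt{nd^{1-2\alpha}})\rceil$ observations $\mathbf X_0,\mathbf Y_0$. Let $a,b$ be their first sample principal directions, and let $m=n-n_0$.

*Scheme B* applies when $\alpha<1/6$. The main batch and a validation batch each have size $m=\lceil n/\log n\rceil$. From the remaining $n_0=n-2m$ observations $\mathbf X_0,\mathbf Y_0$, form
$$A_X=(\mathbf X_0^T\mathbf X_0/\hat\tau_0^2-dI)/\sqrt{n_0d},$$
where $\hat\tau_0^2$ is (2) computed from $\mathbf X_0$. Form $A_Y$ likewise, and let
$$H(k_1,k_2,r)=(C_r^{1/2}\otimes I)\begin{pmatrix}\sqrt{k_1}A_X-k_1I&0\\0&\sqrt{k_2}A_Y-k_2I\end{pmatrix}(C_r^{1/2}\otimes I). \tag{3}$$
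This is the matrix of [16]. As in [5], we search over its parameters.

Let $k_1,k_2\in(0,\log n]$ and $r\in(0,1)$ run over multiples of $1/\log n$. For each half $x\in\mathbb R^{n_0}$ of each top eigenvector, list $\mathbf X_0x/|\mathbf X_0x|$ as a candidate. Add the first sample principal direction of $\mathbf X_0$ to the list. Take for $a$ the candidate whose scores have the largest mean square on the validation batch. Choose $b$ in the same way.

## 3 Main Theorems and Interpretation

### 3.1 Main theorems

**Theorem 1 (Sample size needed for the angle).** *Let $\omega\in\Omega$.*

*(i) $\alpha\ge1/6$. The angle $\theta_X$ is estimable at $\omega$ if and only if $n/d^{\alpha+1/2}\to\infty$. In that case $\hat\theta_X$ with Scheme A is consistent.*

*(ii) $\alpha<1/6$. If $\liminf\Lambda n/d^{1-2\alpha}>1$, then $\theta_X$ is estimable at $\omega$, by $\hat\theta_X$ with Scheme B. If $\limsup\Lambda n/d^{1-2\alpha}<1$, it is not estimable, and in fact*
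$$\|\bar P_\omega-\bar P_{\omega'}\|_{TV}\to0$$
*for every $\omega'\in\Omega$ that differs from $\omega$ only in $(\theta_X,\theta_Y)$.*

Below, $\Phi$ is the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$.

**Theorem 2 (Efficiency).** *Let $\alpha>0$. Suppose $n/d^{1-2\alpha}\to\infty$ and $\liminf n/d^{\alpha+1/2}>0$, and use Scheme A.*

*(i) Uniformly over frames and compact subsets of $\Omega$,*
$$(\hat T-\tan^2\theta_X)/\sqrt V\Longrightarrow N(0,1).$$

*(ii) Let $\mathcal N_d(K)$ consist of the $\omega'$ that differ from $\omega$ only in $(\rho,\theta_X)$ and satisfy $|\rho'-\rho|\le Kd^{-\alpha}$ and $|\tan^2\theta_X'-\tan^2\theta_X|\le K\sqrt V$. For every estimator $T$ and every $y>0$,*
$$\lim_{K\to\infty}\limsup_{d\to\infty}\ \inf_{\omega'\in\mathcal N_d(K),\ \text{frames}}P\big(|T-\tan^2\theta'_X|\le y\sqrt V\big)\le2\Phi(y)-1 .$$
*Equality holds for $\hat T$.*

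*(iii) Suppose $n/d^{\alpha+1/2}\to c\in(0,\infty)$, and put $\hat\nu=\hat\lambda(1-t^2)/(mt^2)$. The test that rejects $\theta_X=0$ when $\hat T>z_\delta\sqrt{2d}\,\hat\nu$ has asymptotic level $\delta$ and limiting power*
$$\Phi\left(\frac{c\,\rho^2\tan^2\theta_X}{\sqrt2\,s_X(1-\rho^2)}-z_\delta\right).$$
*Among tests of asymptotic level $\delta$, uniformly over frames and compact sets of null parameters, none has larger limiting power in the worst case over frames.*

**Proposition 3 (The directions).** *If $n=o(d^{1-\alpha})$ and the frames are uniformly distributed, then every unit vector $\hat\psi$ computed from the data satisfies*
$$E\langle\hat\psi,\psi_X\rangle^2+E\langle\hat\psi,u_X\rangle^2\to0 .$$

### 3.2 Interpretation

Two requirements compete. The spikes must be visible, which takes about $d^{1-2\alpha}$ observations. The component of $\psi_X$ off the spike must also be measured. It carries a share of order $d^{-\alpha}$ of the variance of the canonical variable and points in an unknown direction, so measuring it takes about $d^\alpha\sqrt d$ observations.

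| $\alpha$ | $0.1$ | $1/6$ | $0.2$ | $1/2$ | $1$ | $8$ |
|---|---|---|---|---|---|---|
| Threshold for $n$ | $d^{0.8}$ | $d^{2/3}$ | $d^{0.7}$ | $d$ | $d^{3/2}$ | $d^{8.5}$ |

- The angle can be learned with $n=o(d)$ exactly when $\alpha<1/2$.
- For $\alpha<1/4$ and $d^{\max(1-2\alpha,\alpha+1/2)}\ll n\ll d^{1-\alpha}$, every estimated direction is asymptotically orthogonal to both $\psi_X$ and $u_X$. The angle between them is nevertheless estimated consistently and efficiently.
- We have $\Lambda>\max(s_X^2,s_Y^2)$. So for $\alpha<1/6$ the angle becomes estimable while each view is still below its own spectral threshold, which for $X$ is $n\lambda_X^2=d$.
- The simulations in [12] use $\alpha=0.2$ as the unfavorable case and $\alpha=8$ as the favorable one. For the angle, these roles are reversed.

## 4 Proof

Scheme B relies on the following result, which is the Gaussian two-view case of Theorems 2.7 and 2.9 in [16].

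**Theorem 4 (Yang, Sen and Lu).** *Let $(f_1,f_2)$ be an $n\times2$ matrix with independent $N(0,C_\rho)$ rows, where $0<\rho<1$. Let $W_1,W_2$ be GOE matrices with limiting spectrum $[-2,2]$, independent of each other and of $(f_1,f_2)$. Fix $\kappa_1,\kappa_2>0$ with*
$$\lambda_{\max}\begin{pmatrix}\kappa_1&\rho^2\sqrt{\kappa_1\kappa_2}\\ \rho^2\sqrt{\kappa_1\kappa_2}&\kappa_2\end{pmatrix}>1 .$$
*Form $H(\kappa_1,\kappa_2,\rho)$ as in (3) from the matrices $\sqrt{\kappa_j}f_jf_j^T/n+W_j$. In probability, its largest eigenvalue tends to $1$ and its second largest to a constant below $1$. If $x_1,x_2$ are the halves of its top unit eigenvector, then, up to a global sign, the matrix $(\langle x_i,f_j\rangle/\sqrt n)_{i,j}$ converges in probability to a nonsingular matrix.*

We also use a standard bound [4]. For $p\ge k$, the singular values of a $p\times k$ standard Gaussian matrix lie in
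$$[\sqrt p-\sqrt k-y,\ \sqrt p+\sqrt k+y] \tag{4}$$
with probability at least $1-2e^{-y^2/2}$.

### 4.1 Settings and notation

The estimator is invariant under rescaling either view, so we take $\tau_X=\tau_Y=1$. Limits are taken along an arbitrary convergent sequence of parameters in $\Omega$, with arbitrary frames. This gives the stated uniformity. We pass to subsequences freely, and write $\lambda,\theta,u,v$ for $\lambda_X,\theta_X,u_X,v_X$.

Consider the standard normal variables
$$f=u^TX/\sqrt\lambda,\qquad z=v^TX,\qquad f_Y=u_Y^TY/\sqrt{\lambda_Y},\qquad h=\psi_Y^TY/(\psi_Y^T\Sigma_Y\psi_Y)^{1/2}.$$
The same letters denote their vectors of values over a batch. The model gives $E(h-f_Y)^2\to0$ and
$$\operatorname{Cov}(X,h)=r\sqrt\lambda\Big(u+\frac{\tan\theta}{\lambda}v\Big),\qquad r=\rho\Big(1+\frac{\tan^2\theta}{\lambda}\Big)^{-1/2}. \tag{5}$$
Moreover, $Y-\operatorname{Cov}(Y,h)h$ is independent of $(X,h)$.

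### 4.2 Upper bounds

#### 4.2.1 Behavior of the noise variance estimate

**Lemma 1.** *If $m\to\infty$, then $\hat\tau^2=1+O_P(m^{-1}+(md)^{-1/2})$.*

*Proof.* Let $Z$ be the $(d-1)\times m$ part of $\mathbf X$ orthogonal to $u$. It is standard Gaussian and independent of $f$. Since $\|\mathbf X\|_F^2=\lambda|f|^2+\|Z\|_F^2$, it suffices to show
$$0\le\|\mathbf X\|^2-\lambda|f|^2=O_P(d).$$
For $m\le d$, the difference is at most $\|Z\|^2=O_P(d)$. For $m>d$, (4) gives $\|Z\|^2\le\lambda|f|^2/2$ with probability tending to one. The Schur complement formula then gives
$$\|\mathbf X\|^2-\lambda|f|^2=\lambda f^TZ^T(\|\mathbf X\|^2I-ZZ^T)^{-1}Zf\le 2|Zf|^2/|f|^2=O_P(d).\qquad\square$$

#### 4.2.2 Behavior of the matrix $\Gamma$

Define the strengths of the pilot vectors by
$$q_X=(\lambda_X-1)\langle a,u_X\rangle^2,\qquad q_Y=(\lambda_Y-1)\langle b,u_Y\rangle^2 .$$
Thus $\operatorname{Var}(a^TX)=1+q_X$. A strength bounded away from zero requires only a squared overlap of order $d^{-\alpha}$.

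**Lemma 2.** *Let $m/\sqrt d\to\infty$, and let $a,b$ be deterministic.*

*(a) If $q_X,q_Y$ are bounded away from zero, then $\hat\lambda/\lambda\to1$ in probability and*
$$\hat T-\tan^2\theta=O_P\big(\lambda\sqrt d/m+\sqrt{\lambda/m}\big).$$

*(b) If $q_X,q_Y\to\infty$ and $m/n\to1$, then $t\to\rho$ in probability and $(\hat T-\tan^2\theta)/\sqrt V\Longrightarrow N(0,1)$.*

*Proof.* Changing the sign of $a$ or $b$ does not affect $\hat T$, $\hat\lambda$ or $t^2$. We fix the signs, also in statement (b), so that $\langle a,u\rangle>0$ and $\langle b,u_Y\rangle>0$.

*Step 1: the vectors $p_1,p_2$.* Put $F^\circ=F/\sqrt{1+q_X}$ and $G^\circ=G/\sqrt{1+q_Y}$. By (5),
$$\frac{E\,\mathbf XF^\circ}{m}=\frac a{\sqrt{1+q_X}}+\gamma_1\sqrt\lambda\,u,\qquad \frac{E\,\mathbf XG^\circ}{m}=\gamma_2\sqrt\lambda\Big(u+\frac{\tan\theta}\lambda v\Big),$$
where
$$\gamma_1^2=\Big(1-\frac1\lambda\Big)\frac{q_X}{1+q_X},\qquad \gamma_2=r\operatorname{Corr}(h,b^TY)=\rho\sqrt{\frac{q_Y}{1+q_Y}}+o(1).$$
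Both $\gamma_j$ are bounded away from zero. Set
$$\mu=\gamma_2\tan\theta\sqrt{m/\lambda},\qquad \Delta_1=\frac{\mathbf XF^\circ-E\mathbf XF^\circ}{\sqrt m},\qquad \Delta_2=\frac{\mathbf XG^\circ-E\mathbf XG^\circ}{\sqrt m}.$$
Then
$$p_1=\frac{\sqrt m}{|F^\circ|}\Big\{\gamma_1\sqrt{m\lambda}\,u+\Delta_1+\frac{\sqrt m(1-\hat\tau^2)}{\sqrt{1+q_X}}a\Big\},\qquad p_2=\frac{\sqrt m}{|G^\circ|}\big\{\gamma_2\sqrt{m\lambda}\,u+\mu v+\Delta_2\big\}.$$
The prefactors are $1+O_P(m^{-1/2})$, and $\mu/\sqrt m\to0$. The term containing $\hat\tau^2$ is $o_P(1)$ by Lemma 1.

Let $\mathcal S$ be a three-dimensional space containing $u,v,a$. Let $P_{\mathcal S}$ project onto $\mathcal S$, and let $\Pi$ project onto $\mathcal S\cap u^\perp$. Since $\operatorname{Var}\langle y,\Delta_j\rangle\le2y^T\Sigma_Xy$ for every $y$, we can write $P_{\mathcal S}p_j=c_ju+w_j$ with $w_j\perp u$ and
$$c_j=\gamma_j\sqrt{m\lambda}\,\{1+O_P(m^{-1/2})\},\qquad w_1=\Pi\Delta_1+o_P(1),\qquad w_2=\mu v+\Pi\Delta_2+o_P(1).$$
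Here $\Pi\Delta_j=O_P(1)$.

The part $Z$ of $\mathbf X$ in $\mathcal S^\perp$ is standard Gaussian and independent of $(P_{\mathcal S}\mathbf X,\mathbf Y)$. The parts of $p_1,p_2$ in $\mathcal S^\perp$ are $ZF/|F|$ and $ZG/|G|$. Given $(P_{\mathcal S}\mathbf X,\mathbf Y)$, their Gram matrix $W$ is Wishart with $d-3$ degrees of freedom and scale $C_t$. Lemma 1 gives $d(\hat\tau^2-1)=o_P(\sqrt d)$. Therefore
$$\Gamma_{ij}=c_ic_j+\langle w_i,w_j\rangle+R_{ij},\qquad R=W-dC_t+o_P(\sqrt d)=O_P(\sqrt d). \tag{6}$$

*Step 2: the determinant.* Put $\varepsilon=m^{-1/2}+\sqrt d/(m\lambda)$. By (6),
$$\Gamma_{1j}=\gamma_1\gamma_jm\lambda\{1+O_P(\varepsilon)\},\qquad j=1,2.$$
Also $1-m\hat\tau^2/|F|^2=q_X/(1+q_X)+O_P(m^{-1/2})$. Hence $\hat\lambda=\lambda\{1+O_P(\varepsilon)\}$.

Let $k=c_2/c_1=O_P(1)$, $\ell=(-k,1)^T$ and $w=w_2-kw_1$. The large terms $c_ic_j$ cancel exactly in $\Gamma\ell$, so
$$\ell^T\Gamma\ell=|w|^2+\ell^TR\ell,\qquad(\Gamma\ell)_1=\langle w_1,w\rangle+(R\ell)_1=O_P(\mu+\sqrt d).$$
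Since $(\mu^2+d)/(m\lambda)=o(\sqrt d)$,
$$\frac{\det\Gamma}{\Gamma_{11}}=\ell^T\Gamma\ell-\frac{(\Gamma\ell)_1^2}{\Gamma_{11}}=\mu^2+2\mu\langle v,\Delta_2-k\Delta_1\rangle+\ell^TR\ell+o_P(\mu+\sqrt d).$$
To obtain $\hat T$, multiply by
$$\frac{\hat\lambda^2\Gamma_{11}}{\Gamma_{12}^2}=\frac{\lambda}{\gamma_2^2m}\{1+O_P(\varepsilon)\}.$$
We have $\lambda\mu^2/(\gamma_2^2m)=\tan^2\theta$ and $\varepsilon\mu^2=o(\mu+\sqrt d)$. Hence
$$\hat T-\tan^2\theta=\frac\lambda{\gamma_2^2m}\Big\{2\mu\langle v,\Delta_2-k\Delta_1\rangle+\ell^TR\ell+o_P(\mu+\sqrt d)\Big\}. \tag{7}$$
This proves (a).

*Step 3: the limit law.* Under (b), the entries of $F^\circ-f$ and $G^\circ-f_Y$ tend to zero in mean square. Thus $\gamma_1\to1$, and $\gamma_2,k,t$ all tend to $\rho$. We may replace $k$ by $\rho$ in (7), including inside $\ell$.

The variable $\langle v,\Delta_2-\rho\Delta_1\rangle$ is a normalized, centered sum of the products $z_i(G_i^\circ-\rho F_i^\circ)$. These have bounded fourth moments and variance tending to $1-\rho^2$. So the sum is asymptotically $N(0,1-\rho^2)$.

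By (6),
$$\ell^TR\ell=(1-\rho^2)(\chi^2_{d-3}-d)+o_P(\sqrt d),$$
where the chi-square variable is independent of $(P_{\mathcal S}\mathbf X,\mathbf Y)$. The braces in (7) are therefore asymptotically normal with variance $4\mu^2(1-\rho^2)+2d(1-\rho^2)^2$. Multiplying this by $\lambda^2/(\gamma_2^4m^2)$ gives $V\{1+o(1)\}$. $\square$

#### 4.2.3 Behavior of the pilot vectors

**Lemma 3.** *If $n_0\to\infty$ and $n_0/d^{1-2\alpha}\to\infty$, the first sample principal directions have $q_X,q_Y\to\infty$ in probability.*

*Proof.* By (4),
$$\|\mathbf X_0^T\mathbf X_0-\lambda ff^T-dI\|=O_P(n_0+\sqrt{n_0d})=o_P(n_0\lambda).$$
So the top unit eigenvector $x$ of $\mathbf X_0^T\mathbf X_0$ satisfies $\langle x,f\rangle^2/n_0\to1$, and $\|\mathbf X_0\|^2=O_P(n_0\lambda+d)$. For any $|x|\le1$, the vector $a=\mathbf X_0x/|\mathbf X_0x|$ has
$$q_X\ge\lambda(\lambda-1)\langle x,f\rangle^2/\|\mathbf X_0\|^2. \tag{8}$$
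The right side diverges, because $n_0\lambda^2/(n_0\lambda+d)\to\infty$. The argument for $Y$ is the same. $\square$

**Lemma 4.** *Let $\alpha<1/6$ and $n/d^{1-2\alpha}\to c\in(1/\Lambda,\infty]$. In Scheme B, there is $q_0>0$ such that $P(\min(q_X,q_Y)\ge q_0)\to1$.*

*Proof.* There are $O(\log^5n)$ candidates. By Chebyshev's inequality and a union bound, their validation mean squares equal $(1+q_X)\{1+o_P(1)\}$ simultaneously. So it suffices to find one candidate in each list with strength bounded below. For $c=\infty$, Lemma 3 does this.

Let $c<\infty$, and put $\kappa_1=cs_X^2$ and $\kappa_2=cs_Y^2$. Then $n_0\lambda=o(d)$, $d=o(n_0^3)$, and $\|\mathbf X_0\|^2/d\to1$ in probability. Let $Z_X$ be the part of $\mathbf X_0$ orthogonal to $u$ and $v$. By Lemma 1, in operator norm,
$$A_X=\sqrt{\kappa_1}\,ff^T/n_0+\tilde W_X+o_P(1),\qquad\tilde W_X=(Z_X^TZ_X-dI)/\sqrt{n_0d}.$$
The same holds for $Y$. The matrices $\tilde W_X$, $\tilde W_Y$ and $(f,f_Y)$ are independent.

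The spectral distribution of $\tilde W_X$ tends to the semicircle law [1], and (4) confines its spectrum to $[-2-o_P(1),2+o_P(1)]$. Its ordered eigenvalues are therefore uniformly within $o_P(1)$ of those of an independent GOE matrix. Both ensembles are orthogonally invariant. Giving them the same Haar eigenvectors couples $\tilde W_X$ to a GOE matrix with operator norm error $o_P(1)$. We do the same, independently, for $\tilde W_Y$. Changing $f_Y$ by a vector of norm $o_P(\sqrt{n_0})$ makes its entrywise correlation with $f$ equal to the limiting $\rho$.

Take grid points converging to $(\kappa_1,\kappa_2,\rho)$. At these points, (3) is within $o_P(1)$ of the matrix in Theorem 4, whose hypothesis reads $c\Lambda>1$. Because of the eigenvalue gap, the two top eigenvectors differ by $o_P(1)$ up to sign.

Both columns of the limiting overlap matrix are nonzero. So one half $x$ of the eigenvector has $\langle x,f\rangle^2/n_0$ bounded below, and one half has $\langle x,f_Y\rangle^2/n_0$ bounded below. Now apply (8) and $n_0\lambda^2/d\to\kappa_1$, and likewise for $Y$. $\square$

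The pilot vectors are independent of the main batch, so Lemma 2 applies conditionally on them.

- For $\alpha\ge1/6$, the condition $n\gg d^{\alpha+1/2}$ implies $n\gg d^{1-2\alpha}$. In Scheme A, $m/n\to1$. Lemmas 2(a) and 3 give sufficiency in Theorem 1(i).
- For $\alpha<1/6$ above the threshold, $m\ge n/\log n\gg d^{\alpha+1/2}$. Lemmas 2(a) and 4 give sufficiency in Theorem 1(ii).
- Lemmas 2(b) and 3 give Theorem 2(i) and $\hat\nu/\nu\to1$ in probability. The level and power in (iii) follow. Equality in (ii) follows because $V(\omega')/V(\omega)\to1$ uniformly on $\mathcal N_d(K)$.

### 4.3 Lower bounds

#### 4.3.1 Behavior of mixture likelihood ratios

Fix integers $J$ and $k$. Let $U=\operatorname{diag}(U_1,\dots,U_J)$, where the $U_j$ are independent uniform $d\times k$ matrices with orthonormal columns. Let $M$ be a $Jk\times n$ matrix with columns $m_i$ and row blocks $M_j$, and let $\mathsf E$ be a symmetric $Jk\times Jk$ matrix.

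Given $U$, draw $n$ independent vectors with laws $N(Um_i,I+U\mathsf EU^T)$. Let $L_{M,\mathsf E}$ be their marginal density relative to the standard Gaussian law $P_0$.

**Lemma 5.** *Suppose $\|\mathsf E\|,\|\mathsf E'\|\le\varepsilon\to0$ and*
$$n\varepsilon^2+\varepsilon(\|M\|_F^2+\|M'\|_F^2)\le D=o(d).$$
*Put $S=d^{-1}\sum_j\|M_jM_j'^T\|_F^2$. Uniformly under these conditions,*
$$E_0L_{M,\mathsf E}L_{M',\mathsf E'}\le\{1+o(1)\}\exp\big(\{1+o(1)\}S/2\big).$$
*If $S$ is bounded, the left side equals $e^{S/2}+o(1)$.*

*Proof.* For symmetric $A,A'$ of norm below one, the inner product in $L^2(N(0,I))$ of the likelihood ratios of $N(y,I+A)$ and $N(y',I+A')$ is
$$\det(I-AA')^{-1/2}\exp\Big\{\langle y,y'\rangle+\tfrac12y^TA'y+\tfrac12(y'+A'y)^T(I-AA')^{-1}A(y'+A'y)\Big\}.$$
For positive definite $A,A'$, this is the Gaussian integral $E\exp\langle y+\xi,y'+\xi'\rangle$ with independent $\xi\sim N(0,A)$ and $\xi'\sim N(0,A')$. The general case follows by analyticity.

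Let $U'$ be an independent copy of $U$, and put $O=U^TU'=\operatorname{diag}(O_j)$. Apply the formula with $A=U\mathsf EU^T$, $y=Um_i$ and their primed versions. We have
$$(I-AA')^{-1}A=U(I-\mathsf EO\mathsf E'O^T)^{-1}\mathsf EU^T,\qquad|U^T(y'+A'y)|\le\|O\|(|m_i|+|m_i'|).$$
Also $|y^TA'y|\le\varepsilon\|O\|^2|m_i|^2$, and the log determinant is bounded in absolute value by a constant times $\varepsilon^2\|O\|^2$. Multiplying over $i$ shows that, for a constant $C$, $E_0LL'$ lies between the two numbers
$$E\exp\Big\{\sum_j\langle O_j,M_jM_j'^T\rangle\pm CD\|O\|_F^2\Big\}. \tag{9}$$

Each $O_j$ has the law of the top $k\times k$ block of $U_j$. A $d\times k$ standard Gaussian matrix can be written $Z=U_j(Z^TZ)^{1/2}$ with independent factors. Hence $E(Z\mid U_j)=c_dU_j$, where $c_d^2/d\to1$.

With the plus sign, the integrand in (9) is convex in $O$. By Jensen's inequality, replacing the entries of the $O_j$ by independent $N(0,c_d^{-2})$ variables gives the upper bound
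$$(1-2CD/c_d^2)^{-Jk^2/2}\exp\Big\{\frac{dS}{2(c_d^2-2CD)}\Big\}.$$
For bounded $S$, the matching lower bound follows from Fatou's lemma, since the $\sqrt d\,O_j$ converge in law to independent standard Gaussian matrices. $\square$

#### 4.3.2 Behavior below the threshold $d^{1-2\alpha}/\Lambda$

We complete Theorem 1(ii) by a conditioned second moment argument, a method used for spiked models in [13]. Suppose $n/d^{1-2\alpha}\to c$ with $c\Lambda<1$.

The joint covariance is $I+U\Theta U^T$, where $U$ holds the two frames. In the coordinate order $(u_X,u_Y\mid v_X,v_Y)$,
$$\Theta=\begin{pmatrix}\Theta_1&\Theta_2\\\Theta_2^T&\Theta_3\end{pmatrix},\qquad d^{-\alpha}\Theta_1\to\Theta_0=\begin{pmatrix}s_X&\rho\sqrt{s_Xs_Y}\\\rho\sqrt{s_Xs_Y}&s_Y\end{pmatrix},$$
with $\Theta_2=O(1)$ and $\Theta_3=O(d^{-\alpha})$. Since $\Theta_0$ is positive definite,
$$\Theta=BB^T+\mathsf E,\qquad B=\begin{pmatrix}\Theta_1^{1/2}\\\Theta_2^T\Theta_1^{-1/2}\end{pmatrix},\qquad\|\mathsf E\|=O(d^{-\alpha}).$$
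Thus $\bar P_\omega$ has density $E_\Xi L_{B\Xi,\mathsf E}$, where $\Xi$ is a $2\times n$ standard Gaussian matrix.

Condition $\Xi$ on $\|\Xi\Xi^T/n-I\|\le n^{-1/4}$. This changes the law by $o(1)$ in total variation. Call the resulting density $L_\omega$. On this event, Lemma 5 applies with $D=O(n)=o(d)$.

Let $y_X,y_Y$ be the columns of $\Theta_0^{1/2}$. They do not depend on the angles. For an independent copy $\Xi'$, put $N=\Xi\Xi'^T/\sqrt n$. For each of the pairs $(\omega,\omega)$, $(\omega,\omega')$ and $(\omega',\omega')$,
$$S=Q(N)+o(1)\|N\|_F^2,\qquad Q(N)=c\{(y_X^TNy_X)^2+(y_Y^TNy_Y)^2\}.$$
The Gram matrix of $y_Xy_X^T$ and $y_Yy_Y^T$ is the matrix that defines $\Lambda$. So the quadratic form $Q$ has largest eigenvalue $c\Lambda<1$. For a standard Gaussian $2\times2$ matrix $N_0$, it follows that
$$I_0=E\exp\{Q(N_0)/2\}<\infty .$$

We claim that $E_0L_\omega^2$, $E_0L_\omega L_{\omega'}$ and $E_0L_{\omega'}^2$ all tend to $I_0$. For the upper bound, drop the conditioning on $\Xi$, at the cost of a factor $1+o(1)$. Given $\Xi'$, the matrix $N$ is then Gaussian with covariance within $n^{-1/4}$ of the identity. The first part of Lemma 5 gives an upper limit of at most $I_0$. For the lower bound, use $N\Longrightarrow N_0$, the second part of Lemma 5, and Fatou's lemma.

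Consequently $E_0(L_\omega-L_{\omega'})^2\to0$, and so $\|\bar P_\omega-\bar P_{\omega'}\|_{TV}\to0$. Taking $\omega'$ near $\omega$ with $\theta'_X\ne\theta_X$ shows that $\theta_X$ is not estimable. $\square$

#### 4.3.3 Behavior of the local experiments

Suppose $\liminf n/d^{\alpha+1/2}>0$. Fix the frames, let $r$ be as in (5), and put
$$\nu_*=\frac{\lambda(1-r^2)}{nr^2}=\nu\{1+o(1)\}.$$
For $x=(x_1,x_2)\in\mathbb R\times[0,\infty)$ and a unit vector $w\perp u,v$, define
$$\eta=(\tan\theta+x_1\sqrt{\nu_*})\,v+(x_2\sqrt{2d}\,\nu_*)^{1/2}w .$$
Replace $\psi_X$ by the unit vector along $u+\eta$, and replace $\rho$ by $\rho'=r(1+|\eta|^2/\lambda)^{1/2}$. Then $\rho'-\rho=O(d^{-\alpha})$, and the new angle satisfies
$$\frac{\tan^2\theta'-\tan^2\theta}{\sqrt V}=\langle\ell_d,x\rangle+o(1),\qquad\ell_d=\frac{(2\sqrt\nu\tan\theta,\ \sqrt{2d}\,\nu)}{\sqrt V},\qquad|\ell_d|=1. \tag{10}$$
Let $Q_x$ be the law of the sample, averaged over uniform $w$.

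**Lemma 6.** *There are statistics $N=(N_1,N_2)$ with $N\Longrightarrow N(0,I_2)$ under $Q_0$ such that, for fixed or convergent $x$,*
$$dQ_x/dQ_0=\exp\{\langle x,N\rangle-|x|^2/2\}+o_{Q_0}(1).$$

*Proof.* The correlation of $f$ and $h$ is $r$ for every $x$. Put $e=(h-rf)/\sqrt{1-r^2}$, and let $Z$ be the part of $X$ orthogonal to $u$ and $v$. The pair $(f,\,Y-\operatorname{Cov}(Y,h)h)$ is independent of $(z,e,Z)$, and its law does not depend on $x$ or $w$. We may discard it.

By (5), $(z,e)$ is standard bivariate normal with correlation
$$\beta_x=\beta_0+x_1/\sqrt n,\qquad\beta_0=\tan\theta/\sqrt{n\nu_*}\to0 .$$
This is a smooth family with Fisher information one at zero. Its log likelihood ratio is $x_1N_1-x_1^2/2+o_P(1)$, where $N_1$ is the normalized score.

Given $(z,e)$ and $w$, the vectors $Z_i$ are independent with laws $N(g\,e_i'w,\ I-g^2ww^T)$, where
$$e'=\frac{e-\beta_xz}{\sqrt{1-\beta_x^2}},\qquad g^2=\frac{x_2\sqrt{2d}}{n(1-\beta_x^2)}\to0 .$$
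Under $Q_0$, both $|e'|^2/n$ and $\langle e',e\rangle/(\sqrt n|e|)$ tend to one in probability. Condition on a sequence of $(z,e)$ with these limits, and let $L$ be the conditional likelihood ratio averaged over $w$. Lemma 5, in dimension $d-2$ with $J=k=1$ and $D=O(d/n)$, gives $E_0L^2\to e^{x_2^2}$.

Now let $Z$ denote the matrix of the $Z_i$, and set
$$N_2=\frac{|Ze|^2/|e|^2-d}{\sqrt{2d}},\qquad L_*=\exp(x_2N_2-x_2^2/2).$$
Under $Q_0$, $|Ze|^2/|e|^2$ is $\chi^2_{d-2}$ and independent of $(z,e)$. Hence $N\Longrightarrow N(0,I_2)$, and the chi-square moment generating function gives $E_0L_*^2\to e^{x_2^2}$.

Under the alternative, $Ze/|e|$ has covariance $I-g^2ww^T$ and a mean of squared length $x_2\sqrt{2d}\{1+o(1)\}$. So $N_2\Longrightarrow N(x_2,1)$, and Fatou's lemma gives $\liminf E_0LL_*\ge e^{x_2^2}$. The three moment estimates imply $E_0(L-L_*)^2\to0$. $\square$

*Proof of necessity in Theorem 1(i).* Suppose $n/d^{\alpha+1/2}$ is bounded along a subsequence. Adding observations can only help, so assume that it tends to $c\in(0,\infty)$. By Lemma 6, $Q_0$ and $Q_{(0,x_2)}$ are mutually contiguous. Their values of $\tan^2\theta$ differ in the limit by
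$$\sqrt2\,x_2s_X(1-\rho^2)/(c\rho^2).$$
For small $x_2>0$, both parameters eventually lie in any given neighborhood of $\omega$. By contiguity, no estimator is consistent under both. $\square$

*Proof of the bound in Theorem 2(ii).* Pass to a subsequence with $\ell_d\to\ell$. By Lemma 6 and (10), the limit problem is to estimate $\langle\ell,x\rangle$ from one observation of $N(x,I_2)$, with $x$ in a half-plane. The loss is the indicator that the error exceeds $y$.

Every finite subset of $\mathbb R^2$ can be translated into the half-plane. The minimax risk is therefore the same as on $\mathbb R^2$, namely $2-2\Phi(y)$. The Hájek–Le Cam asymptotic minimax theorem [11] transfers this bound to the laws $Q_x$, after taking the supremum over finite sets of $x$.

Each finite set gives parameters in $\mathcal N_d(K)$ for some $K$. The risk under a mixture is at most the worst risk over frames, which proves the bound. $\square$

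*Proof of optimality in Theorem 2(iii).* Given the alternative $\omega$, take as base point the null parameter with $\theta_X=0$ and canonical correlation equal to the number $r$ in (5). For $x_1=0$ and $x_2=\tan^2\theta_X/(\sqrt{2d}\,\nu_*)$, the law $Q_x$ is a mixture over frames of laws with parameter exactly $\omega$. By Lemma 6 and the Neyman–Pearson lemma, the limiting power under $Q_x$ is at most $\Phi(\lim x_2-z_\delta)$. This is the stated value. $\square$

#### 4.3.4 Behavior of estimated directions

*Proof of Proposition 3.* The joint covariance has trace $2d+\lambda_X+\lambda_Y-2$ and determinant $\lambda_X\lambda_Y(1-\rho^2)$. So, for any frames, the Kullback–Leibler divergence of the sample from $P_0$ is $O(nd^\alpha)$.

If the data are drawn from $P_0$ independently of the frames, then
$$E\exp(d\langle\hat\psi,\psi_X\rangle^2/4)\le\sqrt2,$$
because the moments of $d\langle\hat\psi,\psi_X\rangle^2$ are at most those of $\chi_1^2$. The entropy inequality gives, under the actual law,
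$$\tfrac d4\,E\langle\hat\psi,\psi_X\rangle^2\le O(nd^\alpha)+\log\sqrt2=o(d).$$
The same argument applies to $u_X$. $\square$

## 5 Discussion

The results are asymptotic and use the exact form of the model. In particular, the first identity in (1) needs the non-spiked eigenvalues to be equal. The lower bound at $d^{\alpha+1/2}$ moves $\rho$ by $O(d^{-\alpha})$, so it uses the fact that $\rho$ is unknown.

We have not treated $\rho=1$, a right angle in either view, or the critical case $\Lambda n/d^{1-2\alpha}\to1$ for $\alpha<1/6$. At $\alpha=1/6$ with $n\asymp d^{2/3}$, Theorem 1 rules out consistency, but both obstacles act on the same scale and the best attainable error remains open.
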